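# The Length and the Source of the River in Large Random Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The River voting method adds one condition to Ranked Pairs, so that the winner comes with a tree of rebutting paths. We determine what this condition does in large random elections. Under impartial culture with $m\to\infty$ alternatives and at least $m^{13}$ voters, the following holds with high probability. The tree rebuts the winner's worst defeat by a path of length $m^{1/6+o(1)}$, although a rebuttal of length two exists. The River winner has Borda rank $m^{(5-2\sqrt6)/12+o(1)}$, whereas the Ranked Pairs and Beat Path winners have Borda rank $m^{o(1)}$. In particular, River disagrees with both methods. We also find the exact exponents for Gaussian margins with any fixed positive ratio of signal to noise. The disagreement persists at every such ratio.

## 1 Introduction

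Choosing one alternative from many on the basis of pairwise majorities is a basic problem of social choice. When there is no Condorcet winner, every choice is opposed by some majority. A winner can answer a defeat with a *rebutting path*: a chain of defeats, each at least as strong, that leads from the winner to its challenger. *Split Cycle* [1] selects all alternatives that can answer every defeat in this way. *Ranked Pairs* [2] and *Beat Path* [3] choose among them.

Döring, Brill, and Heitzig [4] study a further refinement, *River*, which Heitzig proposed in 2004. It runs like Ranked Pairs, with an extra *branching condition* that allows each alternative only one incoming edge. With suitable tiebreaking, this makes River independent of Pareto-dominated alternatives [4]. It also makes parallel-universe tiebreaking tractable [5]. The output is a spanning tree, which offers exactly one rebutting path for each defeat of the winner and is put forward in [4] as a readable certificate.

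These results do not say what the branching condition does to a typical election. A tree has few edges, but its paths may be long. And since River refuses to use most defeats, it may overlook the alternatives that Ranked Pairs favors. We therefore ask: *how long are the rebutting paths in the River diagram, and how good is the alternative at its source?*

We study this question under *impartial culture*, where voters choose rankings independently and uniformly. The closest earlier work is by Harrison-Trainor [6], who analyzes the Gaussian limit of the margin graph for a fixed number of alternatives. His results imply that each ordering of the edges has positive limiting probability, but they do not identify the typical behavior as the number of alternatives grows. That regime has been studied for Condorcet winners [7] and committees [8]. Random minimum spanning arborescences with i.i.d. weights are studied in [9, 10]. We know of no earlier asymptotic analysis of the River diagram or its winner.

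### Our contribution

Under impartial culture with $m\to\infty$ alternatives and $n\ge m^{13}$ voters, we show that with high probability:

- The River diagram answers the winner's strongest challenger by a path of length $m^{1/6+o(1)}$. The margin graph contains a rebutting path of length two for every defeat of that winner.
- The River winner has Borda rank $m^{(5-2\sqrt6)/12+o(1)}$.
- The Ranked Pairs and Beat Path winners have Borda rank $m^{o(1)}$, so neither is the River winner.

We derive this from a Gaussian model in which a margin is noise plus $\beta$ times a difference in quality. Impartial culture corresponds to $\beta=1$. For every fixed $\beta>0$, we determine the exponents of River's path length and of its winner's quality rank. Both are always positive, and both tend to $1/2$ as $\beta\to0$.

Section 2 defines the methods and the models. Section 3 describes the River diagram, and Section 4 compares the methods. Results marked $(\star)$ are proved in the appendix.

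## 2 Preliminaries

A *profile* $\mathbf P$ lists the strict rankings of $n$ voters over a set $A$ of $m$ alternatives. The *margin* $M_{\mathbf P}(x,y)$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$. The *Borda rank* of $x$ is its position when the alternatives are sorted by decreasing $\sum_y M_{\mathbf P}(x,y)$, with ties broken arbitrarily.

Any antisymmetric function $M$ defines a *margin graph*, with an edge $(x,y)$ of *strength* $M(x,y)$ whenever $M(x,y)>0$. We call $x$ the *tail* of this edge and a *challenger* of its *head* $y$. The graph is *uniquely weighted* if the values $M(x,y)$, $x\ne y$, are distinct. Our random graphs have this property with probability tending to one, so tiebreaking plays no role.

### 2.1 Social Choice Functions

The strength of a path is that of its weakest edge, and its length is its number of edges. A *rebutting path* for an edge $(z,w)$ is a path from $w$ to $z$ of strength at least $M(z,w)$.

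**Ranked Pairs (RP).** Process the edges from strongest to weakest. Accept an edge unless it closes a cycle of accepted edges. The alternative with no accepted in-edge wins.

**Beat Path (BP).** An alternative $x$ wins if, for every path from another alternative $y$ to $x$, there is a path from $x$ to $y$ that is at least as strong.

**River (RV).** Proceed as in Ranked Pairs, but also reject every edge whose head already has an accepted in-edge. The accepted edges form a spanning tree, the *River diagram*, and its root wins. The *depth* of an alternative is its distance from the root. The *height* of the diagram is the largest depth.

### 2.2 Random Elections

Let $L=\ln m$. An event holds *with high probability* (whp) if its probability tends to $1$ as $m\to\infty$. A statement such as "whp $Y=m^{\gamma+o(1)}$" means that whp $m^{\gamma-\varepsilon}\le Y\le m^{\gamma+\varepsilon}$ for each fixed $\varepsilon>0$.

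**Definition 2.1.** Fix $\beta>0$. In the *Gaussian model*, each alternative has a *quality* $q_x$, and each pair has a *noise* $g_{xy}=-g_{yx}$. Apart from this antisymmetry, the variables are independent, and each is normal with mean $0$ and variance $1/(2L)$. The margins are
$$M(x,y)=g_{xy}+\beta(q_x-q_y).$$

The variance only fixes a convenient scale. For each of these variables $g$ and for $t\ge0$,
$$\Pr(|g|\ge t)\le m^{-t^2},\qquad \Pr(g\ge t)\ge m^{-t^2-o(1)},\tag{1}$$
where the second bound is uniform for bounded $t$. Moreover, $m\Pr(|g|\ge1)\to0$. Hence whp $\max_x|q_x|<1$. For each fixed interval $I$ of positive length that meets $(-1,1)$, Chernoff's bound gives whp
$$|\{x:q_x\in I\}|=m^{1-\inf_{t\in I}t^2+o(1)}.\tag{2}$$
So for $t\in(0,1]$, an alternative of quality $t+o(1)$ has *quality rank* $m^{1-t^2+o(1)}$. The largest quality is $1-o(1)$.

**Lemma 2.2** $(\star)$**.** *Let $n\ge m^{13}$. An impartial culture profile $\mathbf P$ can be coupled with the Gaussian model for $\beta=1$ so that whp:*

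1. *$M_{\mathbf P}$ and $M$ induce the same strict order on the ordered pairs of distinct alternatives;*
2. *$\sqrt{3/(2Ln)}\cdot\frac1m\sum_yM_{\mathbf P}(x,y)=q_x+o(1)$, uniformly in $x$.*

## 3 The River Diagram

River is defined by a global ordering of the edges. We first show how to reconstruct its decisions locally, by moving upstream from a single alternative. The procedure adapts ideas from Wilson's cycle popping [11] and from the path-growing algorithm for optimal arborescences [12], a version of which Ray and Sen [9] use for random weights.

### 3.1 Searching Upstream

Fix a uniquely weighted margin graph. Call an edge $(x,y)$ *eligible* if River rejects all stronger edges into $y$. When an eligible edge is processed, $y$ is a root of the current forest. The edge is then rejected exactly if $x$ lies in the tree of $y$. In either case, $x$ and $y$ lie in the same tree afterwards.

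**Lemma 3.1.**

1. *River rejects the weakest edge of every cycle of eligible edges.*
2. *Let $e$ be the last edge of a path $(x_0,\dots,x_k)$ of eligible edges. If River rejects all edges into $x_0$ that are stronger than $e$, then it accepts $e$.*

*Proof.* (1) When the weakest edge is processed, the other edges of the cycle have already put its ends into one tree.

(2) Let $i\le k-1$ be minimal such that all path edges between $x_i$ and $x_{k-1}$ are stronger than $e$. When $e$ is processed, $x_i$ and $x_{k-1}$ lie in one tree. The root of this tree is $x_i$, because either $i=0$ or the eligible edge $(x_{i-1},x_i)$ is still unprocessed. As $x_k$ is a different root, $e$ is accepted. ∎

**Definition 3.2.** The *search from $v$* maintains a directed tree, initially consisting of $v$ alone. It repeats the following steps as long as the root has an in-edge that has not been drawn.

1. The root $y$ *draws* its strongest undrawn in-edge $(x,y)$, which is added to the tree.
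2. If $x$ is new, it *joins* the tree and becomes the root.
3. Otherwise there is a *collision*, and the edge closes a unique cycle. The weakest edge of this cycle is *discarded*, and its head becomes the root.

Let $Q$ be the set of alternatives whose strongest in-edge River rejects. It contains the River winner unless that is a Condorcet winner.

**Lemma 3.3.** *The search from $v$ has the following properties.*

1. *All drawn edges are eligible, and River rejects all discarded edges.*
2. *If at some point $v$ has an in-edge $e$ in the search tree and the root has no undrawn in-edge stronger than $e$, then River accepts $e$.*
3. *If $v\in Q$, then an edge with tail $v$ is eventually drawn. All edges drawn up to and including the first such edge are at least as strong as the strongest in-edge of $v$.*

*Proof.* All previously drawn in-edges of the root have been discarded. So (1) follows by induction from Lemma 3.1(1). Part (2) follows from Lemma 3.1(2), applied to the path from the root to $v$.

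For (3), note that $v$ lies on no cycle until an edge with tail $v$ is drawn. Until then it keeps its strongest in-edge $e$. Since River rejects $e$, part (2) shows that the root always has an undrawn in-edge stronger than $e$. There are only finitely many edges, so the claim follows. ∎

For $v\in Q$, we call the part of the search described in (3) the *tour* of $v$, and its last edge the *closing edge*.

### 3.2 The Winner and the Rebutting Paths

For the Gaussian model, put
$$R=\sqrt{1+\beta^2},\qquad \gamma=\frac1{2+4\beta^2},\qquad \sigma=\frac{\beta+\sqrt\gamma}{R},\qquad u=R-\beta=\frac1{R+\beta}.$$
Since $\gamma=u^2/(1+u^4)<u^2$, we have $\beta/R<\sigma<1$ for every $\beta>0$.

**Theorem 3.4** $(\star)$**.** *In the Gaussian model with fixed $\beta>0$, whp:*

1. *The River winner has quality $\sigma+o(1)$, and hence quality rank $m^{1-\sigma^2+o(1)}$.*
2. *All but $m^{o(1)}$ alternatives have their strongest challenger as their parent in the River diagram.*
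3. *The River diagram has height $m^{\gamma+o(1)}$. The winner's strongest challenger has depth $m^{\gamma+o(1)}$, and so do all but $o(m)$ alternatives.*

The exponents have a simple heuristic explanation. The strongest challenger of $y$ maximizes $g_{xy}+\beta q_x$, and the maximum is close to $R$. So it equals $x$ with probability roughly $p_x=m^{-(R-\beta q_x)^2}$, whatever the quality of $y$. Moving upstream thus resembles independent sampling from $(p_x)$.

As in the birthday problem with unequal probabilities [13], a cycle closes after about $(\sum_xp_x^2)^{-1/2}\approx m^\gamma$ steps. For $t\ge\beta/R$, a sample has quality at least $t$ with probability about $m^{-(Rt-\beta)^2}$. The best alternative on the cycle therefore has quality $\sigma$. Most of the proof goes into showing that the many later collisions do not bring a substantially better alternative to the root.

## 4 Comparison with Ranked Pairs and Beat Path

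We now show that the other two methods do not share this loss of quality. Table 1 summarizes the comparison.

| Rank of the winner | RP | BP | RV |
|---|---|---|---|
| Quality rank, Gaussian model with fixed $\beta>0$ | $m^{o(1)}$ | $m^{o(1)}$ | $m^{1-\sigma^2+o(1)}$ |
| Borda rank, impartial culture with $n\ge m^{13}$ | $m^{o(1)}$ | $m^{o(1)}$ | $m^{(5-2\sqrt6)/12+o(1)}$ |

*Table 1. All entries hold with high probability as $m\to\infty$.*

In Sections 4.1 and 4.2, $a$ denotes the alternative of highest quality and $\varepsilon>0$ is small and fixed. We condition on the qualities and assume (2) for the finitely many intervals used.

### 4.1 Ranked Pairs

We use Fox's bipartite version of Dilworth's theorem [14]. It states that, for an absolute constant $c_0>0$, every partial order on $N\ge2$ elements has disjoint subsets $U,V$ of size at least $c_0N/\ln N$ such that either every element of $U$ is above every element of $V$, or every element of $U$ is incomparable to every element of $V$.

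**Theorem 4.1.** *In the Gaussian model with fixed $\beta>0$, whp the Ranked Pairs winner has quality $1-o(1)$.*

*Proof.* Put $\tau=\beta\varepsilon/3$ and $\eta=\tau^2/4$. Consider the levels $t=\tau+i\beta\eta/2$ for $i=0,1,\dots$, up to the first level above $1$. Let $\pi_t=\Pr(g\ge t)$ and $k_t=\lceil L^2/\pi_t\rceil=m^{t^2+o(1)}$.

First run Ranked Pairs on $A\setminus\{a\}$. Write $y>_tz$ if there is a path from $y$ to $z$ of accepted edges of strength at least $t$. This is a partial order, and the ends of every edge of strength at least $t$ are comparable in it. Let $Z_t$ be the set of alternatives with fewer than $k_t$ others above them.

Each pair independently carries an edge of strength at least $t$ with probability at least $\pi_t$. Since $m^{2k_t}(1-\pi_t)^{k_t^2}\to0$, whp such an edge joins any two disjoint sets of size $k_t$. Apply Fox's theorem to $Z_t$. Neither of its two outcomes is possible with sets of size $k_t$, so
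$$|Z_t|=O(k_tL)\le m^{t^2+o(1)}.$$

Now reveal the noise on the pairs that contain $a$, which is independent of these orders. Whp no edge into $a$ has strength above $1$, and the following statements hold at all levels.

1. For every $z\notin Z_t\cup\{a\}$, some $y>_tz$ has $M(a,y)\ge t$. The failure probability is at most $me^{-L^2}$.
2. No $z$ with $q_z>q_a-\eta$ has $M(z,a)\ge\tau$. The failure probability is at most $m^{2\eta-\tau^2+o(1)}$.
3. For consecutive levels $t<t'$, no $z\in Z_{t'}$ with $q_z\le q_a-\eta$ has $M(z,a)\ge t$. The failure probability is at most $m^{t'^2-(t+\beta\eta)^2+o(1)}$.
4. Every $z\in Z_\tau$ with $q_z\le q_a-\varepsilon$ has $M(a,z)\ge\tau$. The failure probability is at most $m^{\tau^2-(2\tau)^2+o(1)}$.

Run Ranked Pairs on all of $A$. As long as no edge into $a$ has been accepted, all edges out of $a$ are accepted, and edges that avoid $a$ are decided as in the first run. Suppose that during this period an edge $(z,a)$ is processed whose strength lies in $[t,t')$ for consecutive levels $t<t'$. By statements 2 and 3, $z\notin Z_{t'}$. By statement 1, there is already an accepted path from $a$ to $z$, so $(z,a)$ is rejected.

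The period therefore lasts until all edges of strength at least $\tau$ have been processed. By then every $z$ with $q_z\le q_a-\varepsilon$ has an accepted in-edge. This follows from the definition of $Z_\tau$ if $z\notin Z_\tau$, and from statement 4 otherwise. So no such $z$ wins. ∎

### 4.2 Beat Path

**Theorem 4.2.** *In the Gaussian model with fixed $\beta>0$, whp every Beat Path winner has quality $1-o(1)$.*

*Proof.* The noise is independent of the qualities. So, before conditioning, $\max_{x\ne a}(g_{xa}+\beta q_x)$ is stochastically dominated by the maximum of $m$ independent centered normal variables of variance $R^2/(2L)$. It is thus whp at most $R$, and every edge into $a$ has strength at most $R-\beta q_a=u+o(1)$.

Put $\eta=\varepsilon^2$, and call an edge *heavy* if its strength exceeds $u+\eta$. It suffices to show that $a$ reaches every $z$ with $q_z\le1-\varepsilon$ along heavy edges, since such a $z$ then cannot win.

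Let $H=\{x:\beta/R\le q_x\le\beta/R+\eta\}$ and $h=|H|=m^{1/R^2+o(1)}$. For distinct $x\in H\cup\{a\}$ and $y\in H$, the pair $(x,y)$ is a heavy edge with probability at least $\pi=m^{-(u+\eta+\beta\eta)^2-o(1)}$. As $u<1/R$, the product $\pi h$ is at least a positive power of $m$.

If $a$ does not reach all of $H$, some cut of $H\cup\{a\}$ has no heavy edge leaving the side of $a$. This has probability at most
$$\sum_{k=1}^{h}\binom{h+1}{k}(1-\pi)^{k(h+1-k)}\le2\sum_{k\ge1}\bigl((h+1)e^{-\pi h/2}\bigr)^k=o(1).$$

Finally, let $z\notin H$ have $q_z\le1-\varepsilon$. For $x\in H$, the pair $(x,z)$ is a heavy edge whenever
$$g_{xz}>u+\eta+\beta(1-\varepsilon)-\beta^2/R=1/R-\beta\varepsilon+\eta.$$
This threshold lies in $(0,1/R)$, so the expected number of such $x$ is at least a positive power of $m$. By independence and a union bound, whp every such $z$ has a heavy in-edge from $H$. ∎

### 4.3 Impartial Culture

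For $\beta=1$ we have
$$\gamma=\frac16,\qquad \sigma=\frac{1+1/\sqrt6}{\sqrt2}>0.995,\qquad 1-\sigma^2=\frac{5-2\sqrt6}{12}.$$
In this case, the long paths in the River diagram are not needed to defend the winner.

**Proposition 4.3.** *In the Gaussian model with $\beta=1$, whp every edge $(z,w)$ with $q_w\ge0.995$ has a rebutting path of length two.*

*Proof.* Both $0.995^2+1.43^2/2$ and $0.995^2+2.26^2/5$ exceed $2$. By (1) and a union bound, whp all pairs $(z,w)$ with $q_w\ge0.995$ satisfy $g_{zw}+q_z\le1.43$ and $g_{zw}+2q_z\le2.26$. Hence
$$M(z,w)\le\min\{0.435,\;1.265-q_z\}.$$
It follows that $(w,x,z)$ is a rebutting path whenever $q_x\in[0.55,0.56]$, $g_{wx}>0$, and $g_{xz}>0.715$. By (2), whp at least $m^{0.69}$ alternatives have quality in this interval. Given the qualities, each of them other than $z$ independently meets the two noise conditions with probability at least $m^{-0.52}$. A union bound over $(z,w)$ completes the proof. ∎

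**Theorem 4.4.** *Under impartial culture with $m\to\infty$ alternatives and $n\ge m^{13}$ voters, whp:*

1. *The River diagram has height $m^{1/6+o(1)}$, and its path from the winner to the winner's strongest challenger has length $m^{1/6+o(1)}$.*
2. *Every defeat of the River winner has a rebutting path of length two in the margin graph.*
3. *The River winner has Borda rank $m^{(5-2\sqrt6)/12+o(1)}$.*
4. *The Ranked Pairs and Beat Path winners have Borda rank $m^{o(1)}$, and so differ from the River winner.*

*Proof.* Winners, diagrams, and rebutting paths depend only on the order of the margins. Use the coupling of Lemma 2.2. Parts 1 and 2 then follow from Theorem 3.4 and Proposition 4.3. By Lemma 2.2(2) and (2), an alternative of quality $t+o(1)$ with $t\in(0,1]$ has Borda rank $m^{1-t^2+o(1)}$. Parts 3 and 4 follow from Theorems 3.4, 4.1, and 4.2. ∎

## 5 Discussion

In the random elections studied here, River's branching condition affects both the certificate and the winner. Almost every alternative is attached to its strongest challenger. This makes the rebutting paths polynomially long, and it leaves polynomially many alternatives that are better than the winner. Ranked Pairs differs only by omitting the condition, and its winner has subpolynomial rank.

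These statements are asymptotic. Under impartial culture the rank exponent is only about $0.0084$, so the results are compatible with frequent agreement in elections of ordinary size. The exponent approaches $1/2$ when noise dominates the margins.

Several questions remain. The bound $n\ge m^{13}$ comes from a general coupling and is probably far from necessary. We have not decided whether the ranks of the Ranked Pairs and Beat Path winners stay bounded in probability. Nor do we know whether the length of River's rebutting path has a limit distribution after rescaling.

## References

[1] Holliday, W.H., Pacuit, E.: Split Cycle: a new Condorcet-consistent voting method independent of clones and immune to spoilers. Public Choice 197, 1–62 (2023)

[2] Tideman, T.N.: Independence of clones as a criterion for voting rules. Social Choice and Welfare 4, 185–206 (1987)

[3] Schulze, M.: A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. Social Choice and Welfare 36, 267–303 (2011)

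[4] Döring, M., Brill, M., Heitzig, J.: The River method. arXiv:2504.14195 (2025). Conference version: The River voting method. Proceedings of AAAI 40(20), 16846–16854 (2026)

[5] Döring, M., Malanowski, J., Neubert, S.: Cost-free neutrality for the River method. Proceedings of AAAI (2026). arXiv:2512.14409

[6] Harrison-Trainor, M.: An analysis of random elections with large numbers of voters. arXiv:2009.02979 (2020)

[7] Sauermann, L.: On the probability of a Condorcet winner among a large number of alternatives. arXiv preprint (2022)

[8] Lin, Y., Qin, S., Wang, K., Xia, L.: Winning in the limit: average-case committee selection with many candidates. arXiv:2602.04815 (2026)

[9] Ray, G., Sen, A.: Minimal spanning arborescence. arXiv:2401.13238 (2024)

[10] Bagchi, S., Ray, G.: Oriented minimum spanning tree looks like the uniform spanning tree on the complete graph (at least locally). arXiv:2607.25428 (2026)

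[11] Wilson, D.B.: Generating random spanning trees more quickly than the cover time. Proceedings of STOC, 296–303 (1996)

[12] Gabow, H.N., Galil, Z., Spencer, T., Tarjan, R.E.: Efficient algorithms for finding minimum spanning trees in undirected and directed graphs. Combinatorica 6, 109–122 (1986)

[13] Camarri, M., Pitman, J.: Limit distributions and random trees derived from the birthday problem with unequal probabilities. Electronic Journal of Probability 5, paper 2 (2000)

[14] Fox, J.: A bipartite analogue of Dilworth's theorem. Order 23, 197–209 (2006)

[15] Zhai, A.: A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. Probability Theory and Related Fields 170, 821–845 (2018)

## Appendix

Appendix A couples impartial culture with the Gaussian model. Appendix B proves the theorem on the River diagram.

## A Proof of Lemma 2.2

Encode a voter's comparisons as a vector in $\{-1,1\}^k$, where $k=\binom m2$. Its coordinates have mean $0$ and variance $1$. The comparisons $(x,y)$ and $(x,z)$ have covariance $1/3$, and comparisons of disjoint pairs are uncorrelated [6, Lemma 4.1]. For $\beta=1$, the Gaussian vector $Z=\sqrt{2L/3}\,M$ has the same covariances.

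Zhai [15, Theorem 1.1] shows that the normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^k$ of norm at most $b$ is within $\mathcal W_2$-distance $5\sqrt k\,b(1+\ln n)/\sqrt n$ of the centered Gaussian with the same covariance. For $b=\sqrt k$ and $n\ge m^{13}$, this distance is $O(m^{-9/2}L)$. Hence there is a coupling in which, whp, all coordinates of $M_{\mathbf P}/\sqrt n$ and $Z$ differ by at most $m^{-17/4}$.

For two different ordered pairs, the difference of their $Z$-values is normal with variance at least $4/3$. The probability that any such difference has absolute value at most $2m^{-17/4}$ is therefore $O(m^{4-17/4})$. This proves part 1.

For part 2, set $g_{xx}=0$ and write
$$\frac1m\sum_yM(x,y)=q_x-\frac1m\sum_yq_y+\frac1m\sum_yg_{xy}.$$
Both averages on the right are centered normal variables of variance at most $1/m$. So whp they are $o(1)$ for all $x$. ∎

## B Proof of Theorem 3.4

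Fix $\varepsilon>0$, sufficiently small in terms of $\beta$, and put
$$\eta=\varepsilon^2,\qquad\delta=\varepsilon^{1/2},\qquad\zeta=\varepsilon^{1/4}.$$
Constants in $O(\cdot)$ depend only on $\beta$. We take $m$ large in terms of $\varepsilon$ and omit the rounding of powers of $m$. An event is *negligible* if its probability is $m^{-\omega(1)}$, uniformly in the alternatives and parameters involved. We also apply Chernoff bounds to sequences of trials whose conditional success probabilities, given the past, are bounded from above or below.

Let $\varphi(t)=(Rt-\beta)^2$, so that $\varphi(\sigma)=\gamma$. Let $\kappa=2\beta R/(1+2\beta^2)$. Expanding the squares gives
$$1-t^2-(R-\beta t)^2=-\varphi(t),\qquad 1-t^2-2(R-\beta t)^2=-2\gamma-(1+2\beta^2)(t-\kappa)^2,\tag{3}$$
$$1-\kappa^2=4\gamma^2,\qquad (R-\beta\kappa)^2=\gamma+2\gamma^2.\tag{4}$$
We also have $1-\sigma=(u-\sqrt\gamma)/R\le u^5/2$, $\beta u=(1-u^2)/2$, and $\gamma\ge u^2/2$. Therefore
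$$\beta(1-\sigma)\le(1-u^2)u^4/4\le\min\{\gamma^2,\gamma/8\}<u.\tag{5}$$

### B.1 Making the In-Edges Independent

The *environment* consists of all qualities and the signs of all noise variables. Let $D(y)=\{x:g_{xy}>0\}$. A *cell* is the set of alternatives with quality in an interval $I=[i\eta^2,(i+1)\eta^2)$, where $i\in\mathbb Z$ and $I$ meets $(-1,1)$. Call the environment *regular* if it has the following properties.

- **(R1)** All qualities lie in $(-1,1)$. The size of each cell is within a factor $m^{\eta^2}$ of $m^{1-\inf_{t\in I}t^2}$.
- **(R2)** $|H\cap D(y)|\ge|H|/4$ for every cell $H$ and every $y$.
- **(R3)** For every $H\subseteq A$ with $|H|\ge L^3$, fewer than $L^2$ alternatives $y$ have $|H\cap D(y)|<|H|/4$.

Whp the environment is regular. Properties (R1) and (R2) follow from (2) and Chernoff's bound. For (R3), fix a set $H$ of size $h\ge L^3$ and a set $Y$ of size $\lceil L^2\rceil$. The signs between $Y$ and $H\setminus Y$ are independent, and $|H\setminus Y|\ge0.9h$. By Hoeffding's inequality, all $y\in Y$ have $|H\cap D(y)|<h/4$ with probability at most $e^{-0.08hL^2}$. A union bound over $h$ and the at most $m^{h+\lceil L^2\rceil}$ choices of $(H,Y)$ gives (R3).

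Put
$$X(x,y)=g_{xy}+\beta q_x=M(x,y)+\beta q_y.$$
The in-edges of $y$ are ordered in the same way by $X$ and by $M$. Call $(x,y)$ *strong* if $X(x,y)\ge R-\eta$. Let $\mathcal G_0$ be the event that, for every $y$,

- at least $L^2$ pairs $(x,y)$ are strong, and
- for every $\ell\in[0,u]$, at most $m^{2\ell/R+3\eta}$ pairs $(x,y)$ have $X(x,y)\ge R-\ell$.

For fixed $y$, the variables $X(x,y)$ are independent centered normals of variance $R^2/(2L)$. The expected number above $R-\ell$ is $m^{1-(R-\ell)^2/R^2+o(1)}$. Chernoff's bound at the positive multiples $\ell$ of $\eta$ shows that $\mathcal G_0$ holds whp.

**From now on, all probabilities are conditional on a fixed regular environment.** All bounds are uniform over such environments. To prove that a statement holds whp, it thus suffices to bound the conditional probability that it fails while $\mathcal G_0$, or another event already known to hold whp, occurs.

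The *column* of $y$ is $(X(x,y))_{x\in D(y)}$. All entries of all columns are now independent, and $X(x,y)$ is distributed as $\beta q_x+|g|$. A pair with $X(x,y)>\beta$ belongs to the column of $y$ and is an edge of the margin graph.

Let $f(y)$ maximize $X(\cdot,y)$ over $D(y)$, and let $d(y)=M(f(y),y)$. On $\mathcal G_0$, $f(y)$ is the strongest challenger of $y$, and
$$d(y)\ge R-\eta-\beta q_y.\tag{6}$$

Let $p_x=m^{-(R-\beta q_x)^2}$. By (1), for every real $\ell\le u$,
$$\Pr\bigl(X(x,y)\ge R-\ell\bigr)\le p_x\,m^{2\ell(R-\beta q_x)}.\tag{7}$$
By (R1) and (3), for every interval $I$,
$$\sum_{x:\,q_x\in I}p_x\le m^{-\inf_I\varphi+O(\eta^2)},\qquad\sum_xp_x^2\le m^{-2\gamma+O(\eta^2)}.\tag{8}$$
Taking $\ell=-\eta$ in (7) shows that a given column has an entry above $R+\eta$ with probability at most $m^{-2u\eta+O(\eta^2)}\le1/2$. Considering the event that $X(x,y)$ is the only such entry, we obtain
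$$\Pr\bigl(d(y)\le R+\eta-\beta q_y\bigr)\ge\tfrac12,\qquad \Pr\bigl(f(y)=x\bigr)\ge p_x\,m^{-O(\eta)}\ \text{ for }x\in D(y).\tag{9}$$

### B.2 Walks

Run the search from $v$, but cut it off as soon as the root has no undrawn in-edge with $X>\beta$. List the alternatives $y_1=v,y_2,\dots$ in the order in which they join. After the cutoff, extend the list to all of $A$ as follows: $y_{j+1}$ is $f(y_j)$ if that alternative is new, and otherwise the first new alternative in a fixed order. We call this list the *walk* from $v$.

The alternative $y_{j+1}$ is determined by the columns of $y_1,\dots,y_j$. Given those columns, its own column therefore has its original distribution. Call $j$ a *return* if $f(y_j)\in\{y_1,\dots,y_j\}$. If $j$ is not a return, then $y_{j+1}=f(y_j)$.

**Lemma B.1.** *There is a constant $C=C(\beta)$ such that, for each walk, each of the following holds outside a negligible event.*

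1. *For given $K\le m^{\gamma-C\eta}$, the number of strong edges into $y_1,\dots,y_K$ exceeds the number of their distinct tails by at most $L$.*
2. *For given $\theta\in[C\eta,2\gamma^2]$, at least $m^{2\theta-C\eta}$ indices $j\le m^{\gamma+\theta}$ are returns.*
3. *For given $t\in[\beta/R,(1+\sigma)/2]$, some $j$ with $2\le j\le m^{\varphi(t)+C\eta}$ has $d(y_j)\le R+\eta-\beta t$.*

*Proof.* (1) By (7), each column contains a strong edge from $x$ with probability at most $\hat p_x=p_xm^{O(\eta)}$, independently for different $x$. So the numbers of strong edges with the various tails $x$ are jointly dominated by independent variables $N_x\sim\mathrm{Bin}(K,\hat p_x)$. For large $C$, (8) gives $K^2\sum_x\hat p_x^2\le m^{-2\eta}$. With $\lambda=m^\eta/2$,
$$\mathbb E\,\lambda^{(N_x-1)^+}\le1+\sum_{k\ge2}\lambda^{k-1}(K\hat p_x)^k\le1+2\lambda(K\hat p_x)^2.$$
The product of these bounds over $x$ is at most $e$. By Markov's inequality, $\sum_x(N_x-1)^+>L$ has probability at most $e\lambda^{-L}$.

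(2) Let $K=m^{\gamma+\theta}$, and let $H$ be the cell whose interval contains $\kappa$. By (4) and (9), $|H|\ge m^{4\gamma^2-O(\eta)}$, and there is $\pi=m^{-\gamma-2\gamma^2-O(\eta)}\le1/K$ such that $\Pr(f(y)=x)\ge\pi$ for all $x\in H\cap D(y)$. Put $h=K|H|\pi/32$. Then
$$m^{2\gamma^2+\theta-O(\eta)}\le h\le|H|/32.$$
While fewer than $h$ members of $H$ have appeared, (R2) shows that the next step brings a new member with probability at least $|H|\pi/8$. Outside a negligible event, the set $H_0$ of members that appear in the first $K/2$ steps thus has size at least $h$.

By (R3) for $H_0$, all but $L^2$ of the next $K/2$ indices are returns with conditional probability at least $h\pi/4$. Since $Kh\pi\ge m^{2\theta-O(\eta)}$, Chernoff's bound gives the claim for large $C$.

(3) Let $H$ be a cell whose interval lies in $[t,t+\eta]$. Its size is at least a positive power of $m$. While at most $L^2+1$ of its members have appeared, the next step brings a new member with probability at least $m^{-\varphi(t)-O(\eta)}$, by (R1), (R2), (3), and (9). For large $C$, outside a negligible event, at least $L^2$ members therefore appear at indices in the stated range. By (9), each new member satisfies the required inequality with conditional probability at least $1/2$. The event that the first $\lceil L^2\rceil$ all fail is negligible. ∎

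### B.3 Alternatives of Low Quality Lose

Call $v$ *low* if $q_v\le\sigma-\varepsilon$.

**Lemma B.2.** *Whp, for every low $v$, River accepts one of the $L+2$ strongest in-edges of $v$.*

*Proof.* Fix a low $v$. Let $t=\sigma-\varepsilon/2$ and $K=m^{\varphi(t)+C\eta}$. For small $\varepsilon$ we have $K\le m^{\gamma-C\eta}$. Assume $\mathcal G_0$ and the conclusions of Lemma B.1(1) and (3). Consider the search from $v$ until it contains $K$ alternatives.

An alternative draws once when it joins, and at most once more per collision. So as long as at most $L+1$ collisions have occurred, the next edge to be drawn exists and is strong, and there is no cutoff. Every collision repeats the tail of an earlier drawn edge, except possibly the first collision with tail $v$. By Lemma B.1(1), the number of collisions thus never exceeds $L+1$. Hence $y_1,\dots,y_K$ all join the search, and $v$ draws at most $L+2$ edges in the meantime.

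By Lemma B.1(3), some $y_j$ with $2\le j\le K$ has $d(y_j)\le R+\eta-\beta t$. When it joins, the in-edge $e$ of $v$ in the search tree is strong. The strength of $e$ is therefore at least
$$R-\eta-\beta(\sigma-\varepsilon)>d(y_j).$$
By Lemma 3.3(2), River accepts $e$. A union bound over $v$ finishes the proof. ∎

Let $\mathcal G$ be the event that $\mathcal G_0$ and the conclusion of Lemma B.2 both hold. On $\mathcal G$, the River winner lies in $Q$ and is not low, and every eligible edge into a low alternative is strong.

Suppose that $\mathcal G$ holds and $v\in Q$. By Lemma 3.3 and (6), every edge $(x,y)$ of the tour of $v$ satisfies
$$X(x,y)\ge\begin{cases}R-\eta&\text{if $y$ is low},\\ R-\eta-\beta(q_v-\sigma+\varepsilon)&\text{otherwise.}\end{cases}\tag{10}$$
By (5), both bounds exceed $\beta$. So the tour is not cut off, and its alternatives form an initial segment of the walk from $v$. Each of them draws its strongest in-edge during the tour.

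**Observation B.3.** *Let $\varepsilon\le s\le\zeta$ and $q_v\le\sigma+s$. There is $K_v\le m^{\varphi(q_v)+O(\varepsilon)}$ such that, outside a negligible event, $\mathcal G$ and $v\in Q$ imply that $X(v,y_j)\ge R-O(s)$ for some $2\le j\le K_v$. For each $j$, this inequality has probability at most $p_vm^{O(s)}$ given the earlier columns.*

*Proof.* Apply Lemma B.1(3) with $t=\max\{q_v,\beta/R\}+\varepsilon$ and $K_v=m^{\varphi(t)+C\eta}$. By (6), it yields $k\le K_v$ with $d(y_k)<d(v)$. By Lemma 3.3(3), $y_k$ is not part of the tour. So the closing edge is $(v,y_j)$ for some $j<k$. Now use (10) and (7). ∎

### B.4 Alternatives of High Quality Lose

Let $c=2R\sqrt\gamma-\beta/R$. This constant is positive, because $2R\sqrt\gamma>1$.

**Lemma B.4.** *Whp $|Q|<m^\delta$, and every $v\in Q$ has $q_v\le\sigma+\delta/c$.*

*Proof.* Let $\mathcal B_v$ be the event that $\mathcal G$ holds, $v\in Q$, and fewer than $m^\delta$ alternatives $y\in Q$ have $d(y)>d(v)$. We bound $\sum_v\Pr(\mathcal B_v)$, omitting negligible terms.

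If $q_v\le\sigma$, Observation B.3 with $s=\varepsilon$ gives $\Pr(\mathcal B_v)\le p_vm^{\varphi(q_v)+O(\varepsilon)}$. Applying (8) to each cell shows that these alternatives contribute at most $m^{O(\varepsilon)}$ in total.

Now let $q_v=\sigma+r$ with $r>0$, and put $\ell=\eta+\beta(r+\varepsilon)$. We analyze the tour of $v$ on the event $\mathcal B_v$.

*The tour has few collisions.* Each collision before the closing edge discards a different edge $(x,y)$ of strength above $d(v)$. Its head satisfies $y\in Q$ and $d(y)>d(v)$, and (10) gives $X(x,y)\ge R-\ell$. There are fewer than $m^\delta$ possible heads. By $\mathcal G_0$, the number of collisions in the tour, including the last one, is at most
$$B=m^{\delta+2\beta r/R+O(\varepsilon)}.$$

*The tour is short.* Choose $\theta=\delta/2+\beta r/R+O(\varepsilon)$ such that $m^{2\theta-C\eta}>B$. By (5), $\theta\in[C\eta,2\gamma^2]$. Every return within the tour is a collision. By Lemma B.1(2), outside a negligible event, the tour contains at most $K=m^{\gamma+\theta}$ alternatives.

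*Few of these alternatives are not low.* An alternative other than $v$ joins either through the first draw of some $y_j$, which is a strong edge, or through one of the at most $B$ draws that directly follow a collision. By (7) and (8), each column contains a strong edge whose tail is not low with probability at most $m^{-\gamma+O(\varepsilon)}$. Outside a negligible event, at most $m^{\theta+O(\varepsilon)}$ of the first $K$ columns do so. The number of alternatives in the tour that are not low is therefore at most
$$J=m^{\delta+2\beta r/R+O(\varepsilon)}.$$

*The closing edge is unlikely.* By (10), there are two possibilities for the closing edge $(v,y)$. Either it is strong and $y$ is among the first $K$ alternatives of the walk, or $X(v,y)\ge R-\ell$ and $y$ is among the first $J$ alternatives of the walk that are not low. In both cases, whether $y$ belongs to the specified set is determined before its column is read. Since $q_v>\beta/R$, we have $R-\beta q_v\le1/R$. So (7) gives
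$$\Pr(\mathcal B_v)\le Kp_vm^{O(\eta)}+Jp_vm^{2\ell/R}.$$
By (5),
$$Jm^{2\ell/R}\le m^{\delta+4\beta r/R+O(\varepsilon)}\le m^{\gamma/2+\delta+O(\varepsilon)}\le K.$$
Hence $\Pr(\mathcal B_v)\le p_v\,m^{\gamma+\delta/2+\beta r/R+O(\varepsilon)}$.

We have $\varphi(\sigma+r)\ge\gamma+2R\sqrt\gamma\,r$. By (8), the alternatives of the cell at quality $\sigma+r$ thus contribute at most
$$m^{\delta/2-cr+O(\varepsilon)}.\tag{11}$$
Altogether, $\sum_v\Pr(\mathcal B_v)\le m^{\delta/2+O(\varepsilon)}$.

If $\mathcal G$ holds and $|Q|\ge m^\delta$, then $\mathcal B_v$ holds for the $\lceil m^\delta\rceil$ members of $Q$ with the largest values of $d$. By Markov's inequality, this has probability $o(1)$. If $\mathcal G$ holds and $|Q|<m^\delta$, then $\mathcal B_v$ holds for every $v\in Q$. By (11), the probability that $\mathcal B_v$ holds for some $v$ with $q_v>\sigma+\delta/c$ is at most $m^{-\delta/2+O(\varepsilon)}=o(1)$. ∎

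By Lemmas B.2 and B.4, whp the winner's quality lies in $(\sigma-\varepsilon,\sigma+\delta/c]$ and $|Q|<m^\delta$. As $\varepsilon$ is arbitrarily small, this proves parts 1 and 2 of Theorem 3.4.

### B.5 Path Lengths

*Upper bound.* Apply Lemma B.1(2) with $\theta=C\eta$. Whp, for every $v$, the sequence $v,f(v),f(f(v)),\dots$ repeats an alternative within $m^{\gamma+C\eta}$ steps. The route from any alternative to the root of the River diagram follows $f$, except at members of $Q$. By Lemma B.4, the height is whp at most $m^{\gamma+\delta+O(\eta)}$.

*Lower bound.* Put
$$t_1=\sigma-2\zeta,\qquad t_2=\sigma-\zeta,\qquad K_1=m^{\varphi(t_1)-\zeta},\qquad K_2=m^{\varphi(t_2)+C\eta}.$$
For some constant $c_1=c_1(\beta)>0$, we have $m^{\gamma-O(\zeta)}\le K_1<K_2\le m^{\gamma-c_1\zeta}$. Call $v$ *bad* if its walk has at least one of the following properties.

1. Among the strong edges into $y_1,\dots,y_{K_2}$, two have the same tail or one has tail $v$.
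2. A strong edge into one of $y_1,\dots,y_{K_1}$ has a tail of quality at least $t_1$.
3. No $j$ with $2\le j\le K_2$ has $d(y_j)\le R+\eta-\beta t_2$.

By (7), the first property has probability at most $(K_2^2\sum_xp_x^2+K_2p_v)m^{O(\eta)}$, where $p_v\le(\sum_xp_x^2)^{1/2}$. By (7) and (8), the second has probability at most $m^{-\zeta+O(\eta)}$. The third is negligible by Lemma B.1(3). Using (8), we obtain a constant $c_2=c_2(\beta)\in(0,c_1]$ with
$$\Pr(v\text{ is bad})\le m^{-c_2\zeta}.$$

Suppose that $\mathcal G$ holds and $v$ is not bad. Then $y_{j+1}=f(y_j)$ for all $j\le K_2$. For $2\le j\le K_1$, (6) gives
$$d(y_j)\ge R-\eta-\beta t_1>R+\eta-\beta t_2.$$
So some $k$ with $K_1<k\le K_2$ satisfies $d(y_k)<d(y_j)$ for all these $j$. The path $(y_k,y_{k-1},\dots,y_j)$ consists of strongest in-edges, which are eligible. By Lemma 3.1(2), River accepts $(y_{j+1},y_j)$ for every $2\le j\le K_1$.

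Thus $f(v)=y_2$ has depth at least $K_1-1$. If $v\notin Q$, then $v$ has depth at least $K_1$. By Markov's inequality and Lemma B.4, whp this applies to all but $o(m)$ alternatives.

It remains to show that whp the winner is not bad. We need only consider $v$ with $\sigma-\varepsilon<q_v\le\sigma+\delta/c$. Apply Observation B.3 with $s=\delta/c$, so that $K_v\le m^{\gamma+O(\delta)}$. Whether $v$ is bad is determined by the first $K_2$ columns of its walk. Treating the indices $j\le K_2$ and $j>K_2$ separately gives, up to a negligible term,
$$\Pr(\mathcal G,\ v\in Q,\ v\text{ is bad})\le\bigl(K_2+m^{-c_2\zeta}K_v\bigr)\,p_v\,m^{O(\delta)}\le p_v\,m^{\gamma-c_2\zeta+O(\delta)}.$$
By (8), the sum over these $v$ is at most $m^{-c_2\zeta+O(\delta)}$, which tends to zero because $\delta=\zeta^2$.

Hence whp the winner's strongest challenger has depth at least $K_1-1\ge m^{\gamma-O(\zeta)}$. As $\varepsilon$ is arbitrarily small, part 3 of Theorem 3.4 follows. ∎
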